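# Minimax Auxiliary Particle Filters

Claude

*Autonomous unpublished manuscript*

## Summary

Consider a state-space model whose transition density $f$ is continuous and positive on a compact metric space, for example a finite set. We determine how many particles an on-line filter needs in order to estimate the marginal likelihood accurately whatever it observes. The worst case is taken over all likelihoods, including their atomic limits on a continuous space.

Let $\kappa_k^k$ be the largest ratio $|\det|/\operatorname{per}$ among the $k\times k$ matrices $[f(x_i,z_j)]$. If $0<\kappa_k^2\le1/2$, an auxiliary particle filter with $4k$ particles has relative variance at most $(1+2\kappa_k^2)^{T-1}-1$ over $T$ steps. Conversely, for $T\ge2$, every on-line algorithm with $k$ bits of memory has worst-case mean squared relative error at least a universal constant times $\min(1,T\kappa_k^2)$. A similar bound holds for all properly weighted particle filters.

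For each such $f$ and sufficiently small errors, these results give the necessary number of particles up to a logarithmic factor. They give it up to a constant factor when $\kappa_k$ has exact polynomial order. They count particles and memory, not running time.

**Key words:** Auxiliary particle filter, Minimax variance, Permanent, State-space models.

## 1. Introduction

The aim of this paper is to find, for a given transition density, the number of particles needed to filter every sequence of observations.

Outliers were a main motivation for the auxiliary particle filter (APF) of Pitt and Shephard [24]. Johansen and Doucet [20] identified the APF with ordinary importance resampling for modified targets. They showed that perfect adaptation need not minimise the variance, and recommended auxiliary distributions with thick tails. This leaves two questions. How should the auxiliary distribution be chosen when the future data are unknown? What does the best choice achieve?

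For a continuous positive transition density $f$ on a compact metric space, the worst-case answers depend on one sequence of numbers,

$$\kappa_k=\max_{x_{1:k},\,z_{1:k}}\left(\frac{\big|\det[f(x_i,z_j)]\big|}{\operatorname{per}[f(x_i,z_j)]}\right)^{1/k}.\tag{1.1}$$

Here the permanent, $\operatorname{per}$, is the determinant with all signs taken positive.

In section 2 we construct an APF with $O(k)$ particles whose relative variance grows by $O(\kappa_k^2)$ per step, for all data, provided that $\kappa_k^2\le1/2$. The constants are universal. In particular they do not involve the size of the state space or the mixing constant of $f$.

In section 3 we prove lower bounds for the same $f$, first for particle filters and then for arbitrary on-line algorithms of bounded memory. We then treat examples in which the number of particles needed for horizon $T$ is bounded, polylogarithmic, of order $T^{1/4}$, or linear. Complete proofs are in the two appendices.

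## 2. Filtering for Arbitrary Observations

### 2.1 Introduction

Let $\{X_t\}$ be a Markov chain on $\mathcal X$, started from a known point $x_0$, with transition density $f(x,z)$. The following is in force throughout.

**Assumption 1.** $\mathcal X$ is a compact metric space, and $f$ is continuous and strictly positive on $\mathcal X\times\mathcal X$.

The observation $y_t$ enters through the measure $G_t(dx)=g(y_t|x)\,dx$. We call $G_{1:T}$ the *data*, and allow each $G_t$ to be any non-zero finite measure. On a finite space this means an arbitrary likelihood. On a continuous space it also admits atomic measures, which are limits of very precise observations.

Write $\nu f(z)=\int\nu(dx)f(x,z)$, and define

$$\gamma_0=\delta_{x_0},\qquad \gamma_t(dz)=\gamma_{t-1}f(z)\,G_t(dz).$$

The marginal likelihood is $Z_t=\gamma_t(1)$, and the filter is $\gamma_t/Z_t$.

Guarantees that hold for all data are classical in two situations. If $f$ has finite rank, there is an exact finite-dimensional recursion. Under strong mixing conditions, standard particle filters have relative variance $O(T/N)$ when the number of particles $N$ is large compared with $T$ [7, 8]. The constant there is polynomial in ratios such as $\max f/\min f$.

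Later work has improved on the standard filters in several ways:

- First-stage weights that are asymptotically optimal for a given test function are derived in [11]. It is noted in [16] that the best choice depends on the resampling scheme.
- Quasi-Monte Carlo gives faster rates for regular models [15].
- The iterated APF [18] learns auxiliary functions off-line from the whole data record.
- Bon and Lee [3] modify perfect adaptation so as to obtain an ordering of asymptotic variances.

On the negative side, Golowich et al. [17] construct models on which every myopic particle method needs a number of particles growing with the horizon. We know of no earlier result giving nearly matching upper and lower bounds for every kernel satisfying Assumption 1.

### 2.2 Particle Filters and the Balanced APF

#### 2.2.1 A Generic Particle Filter

An *$N$-particle filter* is any algorithm of the following form, started from $\hat\eta_0=\delta_{x_0}$.

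> **At time $t\ge1$.**
>
> *Update Step.* Set $\eta_t(dz)=\hat\eta_{t-1}f(z)\,G_t(dz)$.
>
> *Selection Step.* Draw a measure $\hat\eta_t=\sum_{i=1}^N w_t^{(i)}\delta_{X_t^{(i)}}$, with non-negative weights, whose conditional expectation given the past is $\eta_t$.

The selection rule may depend on $f$, on $G_{1:t}$ and on the history of the run, but not on later data. The condition on the expectation is what we mean by *proper weighting*.

This class contains the bootstrap filter and all APFs, with any unbiased resampling scheme and any resampling schedule. The perfectly adapted filter draws independent, equally weighted particles from $\eta_t/\eta_t(1)$.

We estimate $Z_T$ by $\hat Z_T=\eta_T(1)$. By Jensen's inequality, this is at least as accurate as the usual estimate $\hat\eta_T(1)$. The *minimax variance* is

$$\mathsf V(N,T)=\inf_{N\text{-particle filters}}\ \sup_{G_{1:T}}\ \mathbb E\big[(\hat Z_T/Z_T-1)^2\big].$$

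#### 2.2.2 The Coefficients $\kappa_k$

We have $0\le\kappa_k\le\kappa_1=1$. The coefficients are unchanged when $f(x,z)$ is replaced by $a(x)f(x,z)c(z)$ with positive $a$ and $c$. Conditioning on observations alters the law of two consecutive states in exactly this way.

Say that a kernel has *rank at most $r$* if it is a sum of $r$ products $\alpha_l(x)\beta_l(z)$, of any signs. Then $\kappa_k=0$ precisely when $f$ has rank less than $k$.

Also $\kappa_2^2=\tanh(\Delta/2)$, where $\Delta$ is the projective diameter in Birkhoff's contraction theorem [2]. The sequence $\kappa_k$ therefore connects the two classical situations of section 2.1.

#### 2.2.3 The Balanced APF

We describe the selection step on a finite space; appendix A reduces the general case to this one. Let $\eta$ be the measure to be approximated, restricted to its support. For a positive probability vector $\lambda$ on the next state, put

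$$b_{ij}=\frac{\eta_i\,f(x_i,z_j)}{\eta f(z_j)},\qquad \mu_i=\sum_j b_{ij}\lambda_j,\qquad A_{ij}=b_{ij}\sqrt{\lambda_j/\mu_i}.\tag{2.1}$$

Thus $\mu$ is the smoothing distribution which results from a fictitious next observation. It is an auxiliary distribution in the sense of [20]. Fix $k$, and let $n=N-2k+1$.

> 1. Draw $\lambda$ from a minimax mixture, which depends on $\eta$ and is constructed in appendix A.2.
> 2. Set $p_i=\min(1,n\mu_i)$.
> 3. Round $p$ to a random $q\in[0,1]^{\operatorname{supp}\eta}$ with mean $p$ and at most $N$ non-zero entries. The rounding makes no error in the $k-1$ leading singular directions of $A$.
> 4. Return the weights $\hat\eta_i=\eta_iq_i/p_i$.

Inclusion probabilities of the form used in step 2 appear in [14]. Step 3 is balanced sampling [10], with variance control of the kind developed in [1]. Treating the leading singular directions exactly is also the basis of the quadrature rules of [19].

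#### 2.2.4 Convergence Results

**Theorem 2.2.1.** *Suppose that $\kappa_k^2\le1/2$ and $N\ge4k$. Let $v>0$ satisfy $v\ge8k\kappa_k^2/N$. There is an $N$-particle filter such that, for every $T$, all data and every bounded measurable $\varphi\ge0$,*

$$\mathbb E\,\eta_T(\varphi)=\gamma_T(\varphi),\qquad \operatorname{Var}\eta_T(\varphi)\le\big[(1+v)^{T-1}-1\big]\,\gamma_T(\varphi)^2.\tag{2.2}$$

*Its estimate of the filtering distribution satisfies*

$$\mathbb E\left\|\frac{\eta_T}{\eta_T(1)}-\frac{\gamma_T}{Z_T}\right\|_{TV}\le\min\left\{\sqrt{(1+v)^{T-1}-1},\ \ \frac{\max f}{\min f}\sqrt v\right\}.\tag{2.3}$$

Here $\|\cdot\|_{TV}$ is the supremum over sets. The main ingredient is the following inequality.

**Proposition 2.2.2.** *Let $A_{ij}=a_if(x_i,z_j)c_j$ be a finite matrix, with $a_i,c_j>0$ and operator norm at most one. Let $s_1\ge s_2\ge\cdots$ be its squared singular values. If $\kappa_k^2\le1/2$, then*

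$$\sum_{i\ge k}s_i\le2k\kappa_k^2.$$

For the matrix in (2.1), the singular values are the canonical correlations of two consecutive states. The proposition controls all but $k-1$ of them, however the chain has been conditioned.

**Sketch of Proof.** Determinants and permanents are the entries of the antisymmetric and symmetric tensor powers of $A$. Comparing these two powers gives the proposition. Balanced sampling then has small variance on average over $z\sim\lambda$. A minimax argument makes the variance small for every $z$ at once. Every future likelihood is a non-negative combination of the functions $f(\cdot,z)$, so the bound holds for all future data. The details are in appendix A.

**Remark.** On a finite space, the proof of (2.2) also applies to transition matrices with zero entries, if $0/0$ is read as $0$ in (1.1). No mixing is needed for that bound.

### 2.3 APF Settings

If the Monte Carlo rate is enough, an explicit auxiliary function can be used with independent sampling. Define

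$$\psi_t(x)=\max_z\frac{f(x,z)}{\eta_tf(z)}.$$

The *envelope APF* draws $N$ independent particles from $\eta_t\psi_t/\eta_t(\psi_t)$. It gives a particle at $x$ the weight $\eta_t(\psi_t)/(N\psi_t(x))$. This is the sensitivity sampling of [21], and it makes the advice on thick tails in [20] precise.

**Proposition 2.3.1.**

*(a) If $f_0\le f\le\rho f_0$ for some $f_0$ of rank at most $r$, the envelope APF satisfies (2.2) with $v=\rho r/N$.*

*(b) Let $\rho_f=\max_{x,x',z}f(x,z)/f(x',z)$. For some data, the perfectly adapted filter has relative variance at least*

$$\left(1+\frac{(\rho_f-1)^2}{4\rho_fN}\right)^{\lfloor T/2\rfloor}-1.$$

Strong mixing is the case $r=1$ of (a). For $r\ge2$, the ratio $\rho_f$ can be arbitrarily large while $\rho r$ stays fixed. In the worst case, perfect adaptation can therefore lose an arbitrarily large factor.

## 3. Limits on On-line Algorithms

### 3.1 Background

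We use two published results. By Sinkhorn's theorem [25], the rows and columns of a strictly positive square matrix can be multiplied by positive numbers so that it becomes doubly stochastic. By the theorem of Egorychev and Falikman [12, 13], a doubly stochastic $k\times k$ matrix has permanent at least $k!/k^k\ge e^{-k}$. This combination was used to approximate permanents in [22].

Apply these results to a matrix attaining the maximum in (1.1). We obtain a doubly stochastic matrix $P$ with

$$P_{ij}=a_if(x_i,z_j)c_j,\qquad |\det P|\ge(\kappa_k/e)^k.\tag{3.1}$$

The lower bounds follow from the volume of the image of a cube under $P$.

Arguments of this type are familiar in discrepancy theory [23] and in the theory of entropy numbers [6]. Conditioning on the successive memory states of an algorithm is a standard device for data streams; see, for example, [5]. For a single zero–one matrix, approximation in relative error by few weighted points has been characterised combinatorially, up to logarithmic factors, in [4].

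### 3.2 A Class of On-line Algorithms

**Definition 3.2.1.** *An on-line algorithm with $M$ bits keeps a memory state in a set of at most $2^M$ elements. Its state at time $t$ is a measurable function of its previous state, of $G_t$ and of a random seed. Its estimate $\hat Z_T$ is a measurable function of its state at time $T-1$, of $G_T$ and of the seed.*

These functions may depend on $f$, $t$ and $T$. The seed is independent of the data and is stored without charge. The algorithm may be biased, need not use particles, and may perform unlimited computation within each step.

### 3.3 Lower Bounds

**Theorem 3.3.1 (Particles).** *Let $T\ge2$, $k\ge2N$ and $\kappa_k>0$. Then, with $c_1=4\times10^{-6}$,*

$$\mathsf V(N,T)\ge(1+c_1\theta)^{\lfloor T/2\rfloor}-1,\qquad \theta=\left(\frac{\kappa_k^k}{\kappa_N^N}\right)^{2/(k-N)}.$$

For $k=2N$, this gives $\theta=\kappa_{2N}^4/\kappa_N^2$.

**Theorem 3.3.2 (Memory).** *For every $T\ge2$ and $k\ge1$, every on-line algorithm with $M$ bits satisfies*

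$$\sup_{G_{1:T}}\mathbb E\big[(\hat Z_T/Z_T-1)^2\big]\ge1-\exp\left(-\frac{\lfloor T/2\rfloor\,\kappa_k^2\,4^{-M/k}}{2100}\right).$$

Together with Theorem 2.2.1, these give the characterisation we sought.

**Corollary 3.3.3.** *Let $T\ge2$ and $0<\varepsilon\le1$. Let $k_*$ be the least $k$ with $T\kappa_k^2\le\varepsilon^2$, and put $c_2=4\times10^{-7}$.*

*(a) For every integer $m\ge1$, $\mathsf V(16mk_*,T)\le\varepsilon^2/m$.*

*(b) If $N\le(k_*-1)/(2+\log(T/\varepsilon^2))$, then $\mathsf V(N,T)\ge c_2\varepsilon^2$.*

*(c) Every on-line algorithm with at most $k_*-1$ bits has worst-case mean squared relative error at least $c_2\varepsilon^2$.*

*(d) For $a>0$ and fixed $T$, $\mathsf V(N,T)=O(N^{-a})$ if and only if $\kappa_k^2=O(k^{-a})$.*

*(e) If $\kappa_k^2\asymp k^{-a}$, the least $N$ with $\mathsf V(N,T)\le\varepsilon^2$ has exact order $(T/\varepsilon^2)^{1/a}$. The implied constants depend only on $f$.*

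Take $m$ in (a) to be a universal constant greater than $1/c_2$. Then $O(k_*)$ particles achieve an accuracy that no filter achieves with logarithmically fewer particles. No algorithm of any kind achieves it with fewer than $k_*$ bits.

### 3.4 Examples

The following estimates are often enough to bound $\kappa_k$.

**Proposition 3.4.1.** *Let $f_0$ have rank at most $r$.*

*(a) If $f_0\le f\le\rho f_0$, then $\kappa_k^2\le e^2\rho r/k$.*

*(b) If $|f-f_0|\le\delta f$, then $\kappa_{2r}^2\le e^2\delta$.*

Taking $f_0$ constant in (a) shows that $k_*$ is always finite.

#### 3.4.1 Finite and Approximately Finite Rank

If $f$ has rank $r$, then $\kappa_{r+1}=0$. Hence $\mathsf V(4r+4,T)=0$ for all $T$, as Carathéodory's theorem would suggest.

If $f$ is only within a constant factor of rank $r$, then $O(rT/\varepsilon^2)$ particles suffice. This order cannot be improved over the class.

To see this, let $\mathsf H$ be the Sylvester–Hadamard matrix of order $n\ge2$. The matrix $\mathbf 1\mathbf 1^{\top}+\mathsf H/2$ has absolute determinant $3(\sqrt n/2)^n$ and permanent at most $(3n/2)^n$. Place $r$ copies along the diagonal, fill the remaining entries with a sufficiently small positive constant, and normalise the rows.

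The resulting kernel is within a factor 3 of rank $r$, and has $\kappa_{rn}^2\ge1/(16n)$. Take $N=rn/2$ and $k=2N$ in Theorem 3.3.1, and bound $\kappa_N$ by Proposition 3.4.1(a). Then $\theta$ is at least a universal constant times $r/N$.

#### 3.4.2 Laplace Noise

Let $f(x,z)\propto e^{-|x-z|}$ on $[0,1]$. Then

$$\frac1{2k^2}\le\kappa_k\le\frac{e^3}{k^2}.$$

Indeed, up to row and column factors, $f$ is $\min(u,u')$ with $u=e^{2x}$ and $u'=e^{2z}$. Sort the points, and put $I_i=(u_{i-1},u_i]$ and $I'_j=(u'_{j-1},u'_j]$, where $u_0=u'_0=0$. Differencing rows and columns turns the determinant into $\det[\,|I_i\cap I'_j|\,]$. Its absolute value is at most $\prod_i|I_i|\le(e^2/k)^k$, while the permanent is at least $k!$. This is the upper bound.

For the lower bound, take $u_i=u'_i=1+(i-1)/k$. The determinant is then $k^{1-k}$, and the permanent is at most $(2k)^k$.

By Corollary 3.3.3(e), the necessary and sufficient number of particles has order $(T/\varepsilon^2)^{1/4}$.

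#### 3.4.3 Gaussian Noise

Let $f(x,z)\propto\exp(-|z-F(x)|^2/2)$ on $\mathcal X=[0,L]^d$, for any continuous drift $F:\mathcal X\to\mathcal X$. Up to row and column factors, $f$ is $\prod_l\exp(F_l(x)z_l)$.

Keep the first $p$ Taylor terms of each exponential. The result has rank at most $p^d$. Its relative error is at most a sum of $d$ Poisson tail probabilities, and hence at most $de^{L^2}2^{-p}$. Proposition 3.4.1(b) and Corollary 3.3.3(a) show that

$$32\left\lceil\log_2\big(e^{2+L^2}dT/\varepsilon^2\big)\right\rceil^d$$

particles suffice for all data.

By comparison, if $F(x)=x$ and $L\ge1$, then $\rho_f\ge e^{dL^2/2}$. In the worst case, the perfectly adapted filter then needs at least of order $e^{dL^2/2}T/\varepsilon^2$ particles.

### 3.5 Discussion

Three limitations should be kept in mind.

First, we treat computation within a time step as free. The balanced APF uses $\eta_t$ and $f$ exactly, and demands more than perfect adaptation does. We make no claim that it is fast.

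Second, the worst case is over all likelihoods. A particular observation model, or typical data, may require far fewer particles.

Third, for general sequences $\kappa_k$, the logarithmic gap in Corollary 3.3.3(b) remains.

## A. Variance Proofs

We first prove the inequality for singular values, then construct the selection step, and finally iterate it in time.

### A.1 Canonical Correlations

Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $A^{\top}A$, padded with zeros. Write $E_k$ and $H_k$ for their elementary and complete homogeneous symmetric polynomials of degree $k$.

**Lemma A.1.1.** *If $A_{ij}=a_if(x_i,z_j)c_j$ with $a_i,c_j>0$, then $E_k\le\kappa_k^{2k}H_k$.*

*Proof.* Let $I$ and $J$ range over the $k$-subsets of rows and columns. The Cauchy–Binet formula and (1.1) give

$$E_k=\sum_{I,J}(\det A_{IJ})^2\le\kappa_k^{2k}\sum_{I,J}(\operatorname{per}A_{IJ})^2.$$

Let $\mathbf e_I$ be the sum of the $k!$ tensor products of the basis vectors indexed by $I$, divided by $\sqrt{k!}$. These symmetric tensors are orthonormal, and $\langle\mathbf e_I,A^{\otimes k}\mathbf e_J\rangle=\operatorname{per}A_{IJ}$. The last sum is therefore at most the trace of $(A^{\top}A)^{\otimes k}$ on the symmetric tensors. That trace is $H_k$. ∎

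*Proof of Proposition 2.2.2.* Choose $j\in\{1,\dots,k\}$ maximising $E_j$, so that $E_j>0$. There are $\binom{k-1}{l-1}$ monomials of degree $k$ with a given support of size $l$. Since every $s_i\le1$,

$$H_k\le\sum_{l=1}^k\binom{k-1}{l-1}E_l\le2^{k-1}E_j.$$

By Lemma A.1.1, $E_k\le\frac12(2\kappa_k^2)^kE_j$. In particular $j<k$.

Put $\tau=\sum_{i\ge k}s_i$. For $l\le k-1$ we have, as in [9],

$$(l+1)E_{l+1}=\sum_{|I|=l}\Big(\prod_{i\in I}s_i\Big)\sum_{i\notin I}s_i\ge\tau E_l.$$

Hence $E_k\ge(\tau/k)^{k-j}E_j$. Combining the two bounds, and using $2\kappa_k^2\le1$,

$$(\tau/k)^{k-j}\le(2\kappa_k^2)^k\le(2\kappa_k^2)^{k-j}.\qquad∎$$

### A.2 The Selection Step

**Lemma A.2.1.** *Let $p\in[0,1]^m$ have sum at most $n$. Let $\mathcal L\subset\mathbb R^m$ be a subspace of codimension at most $k$, all of whose vectors have sum zero. Let $\xi_1,\dots,\xi_m$ be vectors in a Euclidean space.*

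*There is a finitely-valued random $q\in[0,1]^m$ with $\mathbb Eq=p$, with $q-p\in\mathcal L$, with at most $n+2k-1$ non-zero entries, and with*

$$\mathbb E\Big\|\sum_i(q_i-p_i)\xi_i\Big\|^2\le2\sum_ip_i(1-p_i)\|\xi_i\|^2.$$

*Proof.* Start from $q=p$. Suppose that $a\ge2k$ coordinates of $q$ lie in $(0,1)$. The vectors of $\mathcal L$ supported on these coordinates form a space $\mathcal L'$ of dimension at least $a/2$. We claim that some non-zero $d\in\mathcal L'$ satisfies

$$\Big\|\sum_id_i\xi_i\Big\|^2\le2\sum_id_i^2\|\xi_i\|^2.\tag{A.1}$$

If the right side vanishes for some non-zero $d\in\mathcal L'$, take that vector. Otherwise the map $d\mapsto(d_i\|\xi_i\|)_i$ is injective on $\mathcal L'$. The Gram matrix of the $a$ vectors $\xi_i/\|\xi_i\|$, read as zero when $\xi_i=0$, has trace at most $a$. Its least Rayleigh quotient on a space of dimension at least $a/2$ is thus at most 2. This proves the claim.

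Move $q$ to one of the two ends of the segment $\{q+td\}\cap[0,1]^m$, with probabilities that preserve its mean. At least one more coordinate reaches $0$ or $1$. Repeat until fewer than $2k$ coordinates are fractional. The sum of $q$ is preserved, so at most $n$ coordinates equal one.

The process is a martingale, and its increments are orthogonal. Summing (A.1) over the steps bounds the mean squared error by $2\sum_i\operatorname{Var}(q_i)\|\xi_i\|^2$. Finally, $\operatorname{Var}(q_i)\le p_i(1-p_i)$. ∎

**Lemma A.2.2.** *Under the hypotheses of Theorem 2.2.1, for every non-zero finite measure $\eta$ there is a non-zero random measure $\hat\eta$, with at most $N$ atoms and mean $\eta$, such that*

$$\mathbb E\big[\hat\eta f(z)^2\big]\le(1+v)\,\eta f(z)^2\quad\text{for all }z.\tag{A.2}$$

*Proof.* Put $n=N-2k+1$ and $v_0=4k\kappa_k^2/n$. Since $n>N/2$ and $v>0$, we have $v_0<v$. Fix $v'\in(v_0,v)$.

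*Finite space, fixed $\lambda$.* Use the notation (2.1). If zero entries are allowed in $f$, discard the columns with $\eta f(z_j)=0$. The columns of $b$ sum to one, so the Cauchy–Schwarz inequality gives

$$\|Aw\|^2=\sum_i\frac1{\mu_i}\Big(\sum_jb_{ij}\sqrt{\lambda_j}\,w_j\Big)^2\le\sum_{i,j}b_{ij}w_j^2=\|w\|^2.$$

By Proposition 2.2.2, we can write $A=A'+A''$, where $A'$ has rank at most $k-1$ and $\|A''\|_F^2\le2k\kappa_k^2$.

Let $p_i=\min(1,n\mu_i)$ and $\hat\eta_i=\eta_iq_i/p_i$. Writing $A_i$ for the $i$th row of $A$,

$$\sum_j\lambda_j\left(\frac{\hat\eta f(z_j)}{\eta f(z_j)}-1\right)^2=\Big\|\sum_i(q_i-p_i)\frac{\sqrt{\mu_i}}{p_i}A_i\Big\|^2.$$

Apply Lemma A.2.1 with $\xi_i=\sqrt{\mu_i}A''_i/p_i$, and with $\mathcal L$ defined by

$$\sum_id_i=0,\qquad\sum_id_i\frac{\sqrt{\mu_i}}{p_i}A'_i=0.$$

These are at most $k$ independent conditions. The contribution of $A'$ vanishes, and the expected error is at most

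$$2\sum_i\frac{(1-p_i)\mu_i}{p_i}\|A_i''\|^2\le\frac2n\|A''\|_F^2\le v_0.\tag{A.3}$$

The measure $\hat\eta$ has at most $N$ atoms. It is non-zero because $\sum q_i=\sum p_i>0$.

*Finite space, all $z$.* Associate with each of these schemes its vector of relative variances, indexed by $j$. All the schemes have the same mean. The variance vectors of their finite mixtures therefore form a convex set $\mathcal K$, contained in the non-negative orthant.

Suppose that $\mathcal K$ misses the open set $\{w:w_j<v'\text{ for all }j\}$. By separation, some probability vector $\lambda$ has $\langle\lambda,w\rangle\ge v'$ on $\mathcal K$. Mixing $\lambda$ with a little of the uniform distribution gives a positive probability vector whose inner product with every $w\in\mathcal K$ exceeds $v_0$. This contradicts (A.3).

Some mixture therefore has all its relative variances below $v'$. The inequalities are strict, so the same random multipliers $q_i/p_i$ work for all nearby $\eta$ with the same support. Countably many schemes thus suffice, and the rule can be chosen measurably in $\eta$.

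*Compact space.* By uniform continuity of $\log f$, there is a finite Borel partition $\{C_i\}$, with points $z_i\in C_i$, such that

$$(1+\delta)^{-1}\le f(x,z)/f(z_i,z_j)\le1+\delta\qquad\text{for }x\in C_i,\ z\in C_j.$$

Apply the finite construction to the masses $\eta(C_i)$ and the matrix $[f(z_i,z_j)]$. Place each selected weight at an independent draw from $\eta(\cdot\,|\,C_i)$. The result has mean $\eta$, and

$$\mathbb E\big[\hat\eta f(z)^2\big]\le(1+\delta)^4(1+v')\,\eta f(z)^2.$$

For small $\delta$, this gives (A.2). ∎

### A.3 Proof of Theorem 2.2.1

Use Lemma A.2.2 at every selection step. Define

$$h_T=\varphi,\qquad h_t(x)=\int f(x,z)h_{t+1}(z)\,G_{t+1}(dz).$$

Then

$$\eta_{t+1}(h_{t+1})=\int\hat\eta_tf(z)\,h_{t+1}(z)\,G_{t+1}(dz).$$

Given the past, this has mean $\eta_t(h_t)$. By Minkowski's inequality and (A.2), its conditional second moment is at most $(1+v)\eta_t(h_t)^2$. Since $\eta_1(h_1)=\gamma_T(\varphi)$, we obtain (2.2).

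For non-zero finite measures $\alpha$ and $\beta$,

$$\left\|\frac{\alpha}{\alpha(1)}-\frac{\beta}{\beta(1)}\right\|_{TV}\le\frac{|\alpha-\beta|(1)}{\beta(1)}.\tag{A.4}$$

The density of $\eta_T$ with respect to $\gamma_T$ is $\hat\eta_{T-1}f(z)/\gamma_{T-1}f(z)$. Applying (2.2) with $G_T=\delta_z$ shows that it has mean one and variance at most $(1+v)^{T-1}-1$. Now (A.4) gives the first bound in (2.3).

For the second bound, take $\varphi=1$ in the definition of $h_t$, and put $\rho_0=\max f/\min f$. Each Markov kernel

$$R_t(x,dz)=f(x,z)h_{t+1}(z)G_{t+1}(dz)/h_t(x)$$

dominates $\rho_0^{-1}$ times a probability measure that does not depend on $x$. It therefore contracts total variation by the factor $1-\rho_0^{-1}$.

For a measure $\nu$ at time $t<T$, let $\nu'$ be the normalisation of $\nu f(z)h_{t+1}(z)G_{t+1}(dz)$. Exact propagation of $\nu$ to time $T$, followed by normalisation, gives $\nu'R_{t+1}\cdots R_{T-1}$. By (A.2) and (A.4), $\mathbb E\|\hat\eta_t'-\eta_t'\|_{TV}\le\sqrt v$. Telescoping over the selection steps bounds the total error by

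$$\sqrt v\sum_{t<T}(1-\rho_0^{-1})^{T-t-1}\le\rho_0\sqrt v.\qquad∎$$

### A.4 Proof of Proposition 2.3.1

**Lemma A.4.1.** *Let $b$ be a non-negative matrix whose columns sum to one. If $b^0\le b\le\rho b^0$ and $b^0$ has rank at most $r$, then $\sum_i\max_jb_{ij}\le\rho r$.*

*Proof.* Let $j(i)$ maximise row $i$ of $b$. The square matrix $C_{ii'}=b^0_{i,j(i')}$ is non-negative, with column sums at most one and rank at most $r$. It has at most $r$ non-zero eigenvalues, each of modulus at most one. Hence $\sum_ib_{i,j(i)}\le\rho\operatorname{tr}C\le\rho r$. ∎

*Part (a).* The lemma gives $\eta_t(\psi_t)\le\rho r$ when $\eta_t$ has finite support. The general case follows by weak approximation, using Assumption 1. A single draw estimates $\eta_tf(z)$ with relative second moment

$$\eta_t(\psi_t)\int\frac{(f(x,z)/\eta_tf(z))^2}{\psi_t(x)}\,\eta_t(dx)\le\eta_t(\psi_t).$$

Thus (A.2) holds with $v=\rho r/N$, and the argument of appendix A.3 applies.

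*Part (b).* Let $x,x',z$ attain $\rho_f$. Take $G_t=\delta_z$ at even times. At odd times, choose $G_t$ so that $\eta_t$ is proportional to $\delta_x+\rho_f\delta_{x'}$.

Under that distribution, $f(\cdot,z)$ has relative variance $(\rho_f-1)^2/(4\rho_f)$. The ratio $\hat Z_T/Z_T$ is a product of $\lfloor T/2\rfloor$ independent factors. Each has mean one and variance $(\rho_f-1)^2/(4\rho_fN)$. ∎

## B. Volume Proofs

Both lower bounds use the same data. Assume $\kappa_k>0$, and take $P$ from (3.1). It is doubly stochastic, so its operator norm is one.

Let $S=\lfloor T/2\rfloor$, and let $J_1,\dots,J_S$ be independent and uniform on $\{1,\dots,k\}$. Write $z_{J_0}=x_0$. For row vectors $U_s\in[1,2]^k$, define

$$G_{2s-1}=\sum_i\frac{a_iU_{s,i}}{f(z_{J_{s-1}},x_i)}\,\delta_{x_i},\qquad G_{2s}=c_{J_s}\delta_{z_{J_s}}.$$

If $T$ is odd, set $G_T=\delta_{x_0}/f(z_{J_S},x_0)$. Then

$$Z_T=\prod_{s=1}^S(U_sP)_{J_s},\qquad 1\le(U_sP)_j\le2.$$

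It suffices to bound the error on average over these data.

### B.1 Particles

*Proof of Theorem 3.3.1.* Put $n=k-N$ and $\varrho^2=n\theta/(64\pi e^5)$. We first find $u\in[1,2]^k$ such that

$$\|(W-u)P\|\ge\varrho\quad\text{for every }W\text{ with at most }N\text{ non-zero entries}.\tag{B.1}$$

For a set $I$ of $N$ rows of $P$, let $\operatorname{vol}(P_I)$ be the volume of the parallelepiped that they span. Let $U$ be uniform on $[1,2]^k$. The projection of $UP$ orthogonally to those rows is uniform on an $n$-dimensional parallelepiped of volume $|\det P|/\operatorname{vol}(P_I)$.

The unit ball in $\mathbb R^n$ has volume less than $(2\pi e/n)^{n/2}$. By a union bound, the probability that $U$ violates (B.1) is less than

$$(2\pi e/n)^{n/2}\varrho^n\,\frac{\sum_I\operatorname{vol}(P_I)}{|\det P|}.\tag{B.2}$$

Apply Lemma A.1.1 to $P$, in degree $N$:

$$\sum_I\operatorname{vol}(P_I)^2=E_N\le\kappa_N^{2N}\binom{k+N-1}{N}\le\kappa_N^{2N}2^{k+N}.$$

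There are at most $2^k$ sets $I$, and $N\le k/2$. The Cauchy–Schwarz inequality thus gives $\sum_I\operatorname{vol}(P_I)\le\kappa_N^N2^{5k/4}$.

Using (3.1), we find that (B.2) is at most $(32e^4)^{-n/2}(2^{5/4}e)^k$. This is at most one, because $k\le2n$. A vector $u$ satisfying (B.1) therefore exists.

Set $U_s=u$ for all $s$, and consider any $N$-particle filter. Proper weighting forces $\hat\eta_{2s-2}=w\delta_{z_{J_{s-1}}}$ for some $w\ge0$. It also forces

$$\hat\eta_{2s-1}=w\sum_ia_iW_i\delta_{x_i},$$

where, if $w>0$, the vector $W$ has conditional mean $u$ and at most $N$ non-zero entries.

The index $J_s$ is independent of $W$, and $\eta_{2s}(1)=w(WP)_{J_s}$. Given the past up to time $2s-2$,

$$\mathbb E\left[\frac{\eta_{2s}(1)^2}{Z_{2s}^2}\right]=\frac{w^2}{Z_{2s-2}^2}\left(1+\mathbb E\,\frac1k\sum_j\frac{((W-u)P)_j^2}{(uP)_j^2}\right)\ge\frac{w^2}{Z_{2s-2}^2}\left(1+\frac{\varrho^2}{4k}\right).$$

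By Jensen's inequality, selection at an even time cannot decrease the second moment of the total mass. Moreover,

$$\frac{\varrho^2}{4k}\ge\frac{\theta}{512\pi e^5}\ge c_1\theta.$$

Iterating gives $\mathbb E(\hat Z_T/Z_T)^2\ge(1+c_1\theta)^S$. Since $\hat Z_T$ is unbiased, the theorem follows. ∎

### B.2 Memory

*Proof of Theorem 3.3.2.* There is nothing to prove if $\kappa_k=0$. Otherwise, let the $U_s$ be independent and uniform on $[1,2]^k$, and independent of the $J_s$. Condition on the seed.

Let $m_s$ be the memory state after time $2s-1$. It is a function of $(m_{s-1},J_{s-1},U_s)$. Let $\mathcal H_s$ be generated by $m_{1:s}$ and $J_{1:s}$. The estimate $\hat Z_T$ is $\mathcal H_S$-measurable.

Given $\mathcal H_S$, the vectors $U_s$ are independent. Each is uniform on the cell $C_s\subset[1,2]^k$ of inputs which lead from $(m_{s-1},J_{s-1})$ to $m_s$. Put

$$Y_s=1/(U_sP)_{J_s},\qquad D_s=\operatorname{Var}(Y_s\,|\,\mathcal H_S).$$

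The variable $D_s$ is $\mathcal H_s$-measurable. Minimising over the value of $\hat Z_T$, and using $Y_s\le1$, gives

$$\mathbb E\big[(\hat Z_T/Z_T-1)^2\,\big|\,\mathcal H_S\big]\ge1-\prod_s\frac{\mathbb E[Y_s|\mathcal H_S]^2}{\mathbb E[Y_s^2|\mathcal H_S]}\ge1-\prod_s(1-D_s).\tag{B.3}$$

If $U$ is uniform on a set $C$ of volume $|C|$, then $UP$ has differential entropy $\log(|C|\,|\det P|)$. Among laws with a given total variance, the isotropic Gaussian has the greatest entropy. Hence

$$\frac1k\sum_j\operatorname{Var}\big((UP)_j\big)\ge\frac{(|C|\,|\det P|)^{2/k}}{2\pi e}.$$

Given $\mathcal H_{s-1}$, the cell $C_s$ is one of at most $2^M$ cells, each chosen with probability equal to its volume. Thus $\mathbb E[\log_2|C_s|\,|\,\mathcal H_{s-1}]\ge-M$. Jensen's inequality then gives $\mathbb E[|C_s|^{2/k}\,|\,\mathcal H_{s-1}]\ge4^{-M/k}$.

Also, $\operatorname{Var}(1/X)\ge\operatorname{Var}(X)/16$ for any $X$ with values in $[1,2]$. The index $J_s$ is uniform and independent of $C_s$. Therefore, by (3.1),

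$$\mathbb E[D_s\,|\,\mathcal H_{s-1}]\ge\frac{\kappa_k^2\,4^{-M/k}}{32\pi e^3}\ge\frac{\kappa_k^2\,4^{-M/k}}{2100}.$$

Taking successive conditional expectations in (B.3) completes the proof. ∎

### B.3 Proof of Corollary 3.3.3

*Part (a).* We have $\kappa_{k_*}^2\le1/2$. Apply Theorem 2.2.1 with $v=\varepsilon^2/(2mT)$, and use $e^x-1\le2x$ for $0\le x\le1/2$.

*Parts (b) and (c).* Let $k=k_*-1$. Then $k\ge1$ and $\kappa_k^2>\varepsilon^2/T$. Note also that $\lfloor T/2\rfloor\ge T/3$. Part (c) is now immediate from Theorem 3.3.2.

In (b), we have $k\ge2N$ and $N/(k-N)\le1/(1+\log(T/\varepsilon^2))$. Since $\kappa_N\le1$,

$$\theta\ge(\varepsilon^2/T)^{1+N/(k-N)}\ge\varepsilon^2/(eT).$$

Theorem 3.3.1 gives $\mathsf V(N,T)\ge c_1\varepsilon^2/(3e)\ge c_2\varepsilon^2$.

*Part (d).* If $\kappa_k^2=O(k^{-a})$, apply Theorem 2.2.1 with $k=\lfloor N/4\rfloor$.

Conversely, suppose that $\mathsf V(N,T)\le c_1CN^{-a}$ for all $N$. For $k\ge2$, put $N=\lfloor k/2\rfloor$, so that $N\ge k/3$. Theorem 3.3.1 gives

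$$\kappa_k^{2k}\le(CN^{-a})^{k-N}\kappa_N^{2N}.$$

Let $D=\max(1,9^aC)$. If $\kappa_N^2\le DN^{-a}$, then

$$\kappa_k^2\le DN^{-a}\,9^{-a(k-N)/k}\le D(3N)^{-a}\le Dk^{-a}.$$

Induction from $\kappa_1=1$ gives the claim.

*Part (e).* The upper bound is (a). The lower bound is Theorem 3.3.1 with $k=2N$, for which $\theta\asymp N^{-a}$. ∎

### B.4 Proof of Proposition 3.4.1

Let $P$ be as in (3.1), so that $\kappa_k^2\le e^2|\det P|^{2/k}$. Let $P^0$ be the matrix obtained from $f_0$ with the same points and the same scaling factors.

*Part (a).* The rows of $P$ sum to one, so Lemma A.4.1 gives

$$\|P\|_F^2\le\sum_i\max_jP_{ij}\le\rho r.$$

By the arithmetic–geometric mean inequality for the squared singular values, $|\det P|^{2/k}\le\rho r/k$.

*Part (b).* Take $k=2r$. The entrywise bound $|P-P^0|\le\delta P$ shows that $P-P^0$ has operator norm at most $\delta$. The last $r$ singular values of $P$ are therefore at most $\delta$, and the others are at most one. Hence $|\det P|^{2/k}\le\delta$. ∎
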